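# Optimal Oscillation Bounds for Quantized Average Consensus over Dynamic Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many times a node has to change its output before it settles on the floor or the ceiling of the average. The network is a dynamic digraph, strongly connected over bounded time windows, with at most $N$ nodes and inputs in $\{0,\dots,M\}$ for a fixed $M\ge3$. Nodes know their current out-degree, but neither the exact network size nor the window length, and they must converge with probability one. Changes are counted in the worst case over networks and random choices. The non-oscillating algorithm of Rikos, Hadjicostis and Johansson makes $\Theta(N)$ of them. We prove that the optimum is $c_M\ln N\pm O(1)$ for an explicit $c_M\in[M/2-1,M/2]$, and we attain it with $O(\log\log N)$ bits per node. For anonymous nodes this order of memory is necessary. With $\log_2\log_2N-2$ bits and large $N$, every algorithm makes $\Omega(N^{3/4})$ changes, and if the nodes must also agree on a common value, no finite bound holds at all. With $O(\log\log N)$ bits, agreement is possible with $O(\log N)$ changes.

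## 1 Introduction

In quantized average consensus, agents holding integers exchange messages until each has an integer close to their average. That integer often drives an action, such as a vote or the transfer of a load. An agent generally cannot tell that the computation is over, so it acts on its current output, and every later change has a cost.

Rikos, Hadjicostis and Johansson [1] gave an algorithm for dynamic digraphs in which every output eventually stops changing, and which needs no global parameter of the network. Their guarantee does not say how many changes come first. We ask how small this number can be made, and how much memory it takes.

### 1.1 Literature Review

In the algorithms of [2, 3], outputs may alternate forever. The surplus algorithm of [4] avoids this with a threshold that depends on the network size, and [1] avoids it by leaving a smallest piece of mass at each node. Hysteretic quantizers are used in [5] to prevent chattering in continuous time. Counting changes of output is classical in inductive inference [6], but we know of no earlier work that optimizes this count for distributed averaging.

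Regarding memory, finite automata can compute quantized averages on static undirected graphs of bounded degree [7]. On dynamic digraphs, the algorithm of [8] floods rounded extrema of $O(\log\log n)$ bits, but it errs with positive probability. With leaders, unrestricted memory and strong connectivity at every step, nodes can compute the answer and halt in linear time [9].

Our memory lower bounds are related to work on population protocols. Finite-state one-way protocols cannot compute exact majority [10], and fast exact majority needs $\Omega(\log n)$ states under additional hypotheses [11]. The closest result is that of Doty and Heckmann [12]. Using linear potentials, they show that leaderless, non-collapsing reaction networks in which all species vote and all executions are finite decide only eventually constant predicates. Here only the output changes are bounded, so messages may circulate forever. Moreover, our task allows two answers on a whole interval of averages, and our bound is quantitative.

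### 1.2 Main Contributions

Call a change of a node's output an *oscillation*. For fixed $M\ge3$, in the model of Sections 2 and 3, we prove the following.

**A.** Algorithm 1 makes at most $c_M\ln N+O(1)$ oscillations per node in every execution, with $O(\log\log N)$ bits. A variant reaches agreement with $O(\log N)$ oscillations (Theorem 1 and Corollary 1).

**B.** Every algorithm can be forced to make $c_M\ln N-O(1)$ oscillations with probability arbitrarily close to one, even with identifiers and unlimited memory (Theorem 2).

**C.** Anonymous nodes with $s$ states make at least $\lfloor (N-1)/2^{s+1}\rfloor$ oscillations in some execution. If they must agree and $N\ge400s^62^{5s/2}$, the number is unbounded (Theorem 3).

**D.** The algorithm of [1] makes $\Theta(N)$ oscillations in the worst case. A truncated version shows that the first bound in C has the right order for large constant memory, and that the second one needs agreement (Proposition 1).

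For large $N$, the best worst-case counts are therefore as follows.

| Bits per anonymous node | Agreement not required | Agreement required |
|---|---|---|
| a large enough constant | $\Theta(N)$ | no finite bound |
| at most $\log_2\log_2N-2$ | $\Omega(N^{3/4})$ | no finite bound |
| at least $C\log\log N$, $C$ large enough | $c_M\ln N\pm O(1)$ | $\Theta(\log N)$ |

### 1.3 Outline

Sections 2 and 3 give the model and the problems. Section 4 presents the algorithm and proves that it is optimal. Section 5 treats small memory, Section 6 compares with [1], and Section 7 lists open questions.

## 2 Preliminaries

### 2.1 Notation

A network consists of nodes $v_1,\dots,v_n$, $n\ge2$, and a sequence of digraphs $\mathcal G[k]$ on them, fixed in advance. The out-neighbors of $v_j$ at step $k$ form the set $\mathcal N_j^+[k]$. The sequence is *admissible* if, for some $l$, the union of any $l$ consecutive digraphs equals one fixed strongly connected digraph. Up to the value of $l$, this is Assumption $A_2$ of [1]. Any finite sequence becomes admissible when continued periodically by digraphs whose union is complete.

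Node $v_j$ has an input $y_j\in\{0,\dots,M\}$, where $M\ge3$. Put
$$U=\sum_jy_j,\qquad W=\sum_j(M-y_j),\qquad q=\frac Un=\frac{MU}{U+W}.$$
With $a=\lfloor(M-1)/2\rfloor$ and $b=\lceil(M-1)/2\rceil$, define
$$\lambda=\frac{(a+1)(b+1)}{ab}=1+\frac M{ab},\qquad \gamma=\ln\lambda,\qquad c_M=\frac2\gamma .$$
The numbers $\theta_i=\ln\frac i{M-i}$, $0<i<M$, satisfy
$$\theta_{i+1}-\theta_i=\ln\Big(1+\frac M{i(M-1-i)}\Big)\ge\gamma, \tag{1}$$
with equality at $i=a$. The derivative of $\ln\frac t{M-t}$ is at least $4/M$, so $\gamma\ge4/M$. Also $\gamma\le M/(ab)\le4/(M-2)$. Hence $M/2-1\le c_M\le M/2$.

### 2.2 Agent Operation

All nodes run the same randomized program with private coins. A node's initial state depends only on its input and its coins. In each step it learns its out-degree, may send a separate message on each outgoing edge, receives the messages addressed to it, and updates its state. Its output $q_j^s[k]$ is a function of its state.

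Nodes are anonymous, and outgoing edges are numbered only within a step. The algorithm of [1] fits this model. A program with $s$ states uses $\log_2s$ bits. Messages and scratch space within a step are not counted.

### 2.3 Transmission Strategy

As in [1], the holder $v_j$ of a *token* forwards it to a uniformly random member of $\mathcal N_j^+[k]\cup\{v_j\}$. In an admissible network, a token can be *steered* to any node within $l(n-1)$ steps by waiting for each edge of a path in turn, while the other tokens stay where they are.

Suppose there are at most $n$ tokens and each node tosses at most two further fair coins per step. Then any feasible prescription of all choices for $2ln$ steps has conditional probability at least $(4n)^{-2ln^2}$. Consequently, an event that can always be brought about by $2ln$ steps of steering occurs almost surely.

## 3 Problem Formulation

We consider two problems.

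**Q1.** With probability one, the output of each node is eventually constant and equal to $\lfloor q\rfloor$ or $\lceil q\rceil$.

**Q2.** In addition, all nodes have the same final output.

An algorithm solves a problem *up to $N$* if it does so for all $2\le n\le N$, all inputs and all admissible sequences. It may depend on $N$ and $M$, but not on $n$ or $l$. Its *oscillation number* $\operatorname{osc}(N)$ is the least $K\le\infty$ such that, on each of these networks, almost surely no node changes its output more than $K$ times.

**Remark 1.** Q1 is the problem solved in [1] for dynamic digraphs. That algorithm does not solve Q2, since both outputs persist when the fractional part of $q$ exceeds $1/2$.

## 4 Quantized Averaging with Few Oscillations

The algorithm stores numbers with $p$ significant bits, that is, members of
$$\mathbb F_p=\{f2^e: f,e\in\mathbb Z,\ 0\le f<2^p,\ e\ge0\}.$$
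Let $\lfloor t\rfloor_p$ be the largest member of $\mathbb F_p$ not exceeding $t$, and put $\rho=1-2^{1-p}$.

---

**Algorithm 1** Quantized Average Consensus with Few Oscillations

**Input:** The inputs $y_j$ and a precision $p$ with $2^p\ge4M$.

**Initialization:** Node $v_j$ has rank $r_j=0$, a stored pair $\mathbf d_j=(y_j,M-y_j)$, estimates $(\hat U_j,\hat W_j)=\mathbf d_j$ and output $y_j$. It holds a token of rank $0$ that carries the pair $(0,0)$.

**Iteration:** In each step, node $v_j$ acts as follows.

1. It sends its estimates to all out-neighbors and forwards its token, if it has one.
2. Let $r$ be the largest rank among the arriving tokens, including one sent to itself. If there are none, or $r<r_j$, it keeps no token. Otherwise:
   - If exactly one has rank $r$, it keeps that token and discards the rest.
   - If several have rank $r$, it discards all tokens and creates one of rank $r+1$ that carries $(0,0)$.
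   - In both cases, if the token's rank exceeds $r_j$, it raises $r_j$ to that rank and resets $\mathbf d_j$ to $(y_j,M-y_j)$.
3. If it holds a token, it treats each of the two coordinates as follows. Let $c$ be the carried number, $d$ the stored number and $h=\lfloor c+d\rfloor_p$. A fair coin decides which of $h$ and $c+d-h$ is carried and which is stored.
4. It replaces its estimates by the coordinatewise maximum of its own estimates, the received estimates and the pairs it holds.
5. It computes, over $i\in\{0,\dots,M\}$,
$$L_j=\max\{i:(M-i)\hat U_j\ge\rho\, i\hat W_j\},\qquad H_j=\min\{i:\rho(M-i)\hat U_j\le i\hat W_j\}.$$

**Output:** Under the *lazy rule*, the point of $[L_j,H_j]$ nearest to the previous output. Under the *common rule*, $L_j$.

---

The estimates only grow and never exceed $(U,W)$. Their ratio can therefore swing back and forth only if they grow geometrically.

To obtain good estimates from short numbers, a token adds up the inputs and leaves the rounding errors at the nodes. A node cannot refuse or store all arriving tokens, so collisions lose mass. Each rank therefore starts a fresh summation, and the highest rank loses nothing.

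Error-free addition goes back to Dekker [13], and merging by rank is familiar from [14]. Flooding rounded extrema appears in [8], and the lazy rule is a form of hysteresis, as in [5].

**Example 1.** Let $M=3$ and $p=4$, so that $\rho=7/8$. Step 3 turns the numbers $40$ and $7$ into $44$ and $3$. If a node's estimates pass through $(3,6)$, $(9,6)$, $(12,6)$, $(12,15)$, $(12,24)$, its intervals are $[1,1]$, $[1,2]$, $[2,2]$, $[1,2]$, $[1,1]$. The lazy outputs are $1,1,2,2,1$.

### 4.1 Convergence of Algorithm 1

Call $c,d\in\mathbb F_p$ *addable* if $\lfloor c+d\rfloor_p>\max(c,d)$.

**Lemma 1.** *Let $c\ge d$ be in $\mathbb F_p$ and let $h=\lfloor c+d\rfloor_p$. Then $c+d-h\in\mathbb F_p$. If $c,d$ are not addable, then $d\le2^{1-p}c$.*

*Proof.* Let $u(t)\ge1$ be the least power of two with $t<2^pu(t)$. The function $u$ is nondecreasing, and $t\in\mathbb F_p$ exactly when $u(t)$ divides $t$. Since $d\le c\le h\le c+d$, the number $c+d-h$ is a multiple of $u(d)$ in $[0,d]$. It therefore lies in $\mathbb F_p$.

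If $h=c$, then $d<u(c)$, because $c+u(c)\in\mathbb F_p$. Either $u(c)=1$ and $d=0$, or $u(c)\le2^{1-p}c$ by minimality. ∎

**Lemma 2.** *In every execution, all ranks are at most $\log_2n$, and all pairs and estimates are coordinatewise at most $(U,W)$. In an admissible network, almost surely all nodes eventually have the same constant estimates, and these are at least $\rho\,(U,W)$.*

*Proof.* Creating a token of rank $r+1$ destroys at least two of rank $r$. So at most $n/2^r$ tokens of rank $r$ ever exist, which bounds the ranks.

Let $\Sigma_r$ be the sum of the pairs carried by tokens of rank $r$ and stored by nodes of rank $r$. A token has the rank of its holder, so Step 3 preserves $\Sigma_r$. The sum grows only when a node $v_j$ takes rank $r$ and adds $(y_j,M-y_j)$, which happens at most once per node. Hence $\Sigma_r\le(U,W)$, and the upper bounds follow.

Let $r^*$ be the largest rank created so far. No node has left rank $r^*$, and no token of rank $r^*$ has been discarded, since either event requires or creates a larger rank. Thus a token of rank $r^*$ exists, and $\Sigma_{r^*}$ is exactly the sum of $(y_j,M-y_j)$ over the nodes of rank $r^*$.

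The number of tokens never increases. While there are two or more, steering one towards another reduces the number. So almost surely a single token remains, and it has rank $r^*$. It almost surely visits every node, after which all nodes have rank $r^*$ and $\Sigma_{r^*}=(U,W)$.

Now consider the $n+1$ numbers held in the first coordinate. On an addable pair, Step 3 strictly increases their sum of squares. On any other pair it only keeps or exchanges the two numbers. If some pair is addable, steer the token to pick up one member and bring it to the other. The sum of squares increases at that visit or earlier. It is an integer bounded by $U^2$, so almost surely a time comes when no pair is addable.

At that time, order the numbers as $x_1\ge x_2\ge\cdots$. Lemma 1 gives $x_{i+1}\le2^{1-p}x_i$, so $U=\sum_ix_i\le x_1/\rho$. By Step 4, the holder of $x_1$ has $\hat U_j\ge\rho U$. The same argument applies to $W$. The estimates are nondecreasing bounded integers whose maxima are flooded, so they become constant and equal. ∎

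**Theorem 1.** *Run Algorithm 1 on any admissible network of $n$ nodes. Each node uses $O(p+\log\log(nM))$ bits.*

*(a) With the lazy rule it solves Q1. In every execution, each node makes at most*
$$2+\frac{c_M\ln(nM/2)}{1-M2^{1-p}}$$
*oscillations.*

*(b) With the common rule and $p=\lceil\log_2(4M)\rceil$ it solves Q2. In every execution, each node makes at most $16M(1+\log_2(nM))$ oscillations.*

*Proof.* A node stores its input, output, rank, a token flag and six members of $\mathbb F_p\cap[0,nM]$. This set has at most $2^p(1+\log_2(nM))$ elements, which gives the memory bound.

Fix a node and drop its index. Put $\epsilon=-\ln\rho\le2^{2-p}$. Since $\gamma\ge4/M$,
$$2\epsilon/\gamma\le M2^{1-p}\le1/2. \tag{2}$$

*The interval is nonempty.* The two estimates are never both zero. If $\hat U=0$ then $L=H=0$, and if $\hat W=0$ then $L=H=M$. Otherwise $L\le M-1$ and $H\ge1$, and we put $x=\ln(\hat U/\hat W)$. For $0<i<M$,
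$$i\le L\iff x\ge\theta_i-\epsilon,\qquad i\ge H\iff x\le\theta_i+\epsilon. \tag{3}$$
If $L>H$, then (3) gives $\theta_L-\theta_H\le2\epsilon$, contradicting (1) and (2). In particular, initially $L=H=y_j$.

*Correctness.* Take the final estimates of Lemma 2. For $i=\lfloor q\rfloor$ we have $(M-i)U\ge iW$, so $(M-i)\hat U\ge\rho\,i\hat W$. Thus $L\ge\lfloor q\rfloor$, and symmetrically $H\le\lceil q\rceil$. Both rules therefore settle on a correct value, and the common rule gives the same value at all nodes.

*The count in (b).* The output changes only when one of the two estimates increases. Each takes at most $2^p(1+\log_2(nM))$ values, and $2^p<8M$.

*The count in (a).* The output is constant while one estimate is zero, and the step that makes both positive contributes at most one oscillation. From then on, $x=\ln\hat U-\ln\hat W$ is a difference of nonnegative nondecreasing sequences. Its total variation is at most
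$$\ln U+\ln W\le2\ln(nM/2).$$

Interpolate $x$ linearly between steps, and split each later oscillation into unit moves. By (3), a move up to $i$ occurs as $x$ passes $\theta_i-\epsilon$, and a move down to $i$ occurs as it passes $\theta_i+\epsilon$. Consecutive unit moves end at adjacent integers, so by (1) the path of $x$ has length at least $\gamma-2\epsilon$ between them. There are thus at most $1+2\ln(nM/2)/(\gamma-2\epsilon)$ unit moves. Inequality (2) finishes the proof. ∎

### 4.2 Optimality of Algorithm 1

**Theorem 2.** *Let $N\ge4M$ and $\delta>0$. For every algorithm that solves Q1 up to $N$, even with identifiers and unlimited memory, there are an admissible network of at most $N$ nodes and inputs on which $v_1$ makes at least*
$$c_M\ln\frac N{4M}-2$$
*oscillations with probability at least $1-\delta$.*

*Proof.* A group with $u$ inputs equal to $M$ and $w$ inputs equal to $0$ has average at most $a$ if $w\ge u(b+1)/a$. It has average at least $a+1$ if $u\ge w(a+1)/b$. Define nondecreasing sequences by
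$$u_0=1,\qquad w_i=\lceil u_i(b+1)/a\rceil,\qquad u_{i+1}=\lceil w_i(a+1)/b\rceil .$$
Then $w_i\le3u_i$ and $u_{i+1}\le\lambda u_i+3$. Since $\lambda-1\ge4/(M-1)$,
$$u_i\le\lambda^i\Big(1+\frac3{\lambda-1}\Big)\le M\lambda^i .$$

Let $m=\lfloor\gamma^{-1}\ln(N/(4M))\rfloor$. Take nested groups $\mathcal V_0\subseteq\dots\subseteq\mathcal V_{2m}$ containing $v_1$, with compositions
$$(u_0,w_0),\ (u_1,w_0),\ (u_1,w_1),\ \dots,\ (u_m,w_m).$$
Their averages are alternately at most $a$ and at least $a+1$, and $|\mathcal V_{2m}|\le4M\lambda^m\le N$.

In phase $t$, use the complete digraph on $\mathcal V_t$ and isolate all other nodes. If this phase lasted forever, $\mathcal V_t$ would be an admissible network on its own. So, given the lengths of the earlier phases, we can make phase $t$ long enough that $v_1$ ends it with an output correct for $\mathcal V_t$, except with probability $\delta/(2m+1)$. The last phase is then continued forever. With probability at least $1-\delta$, node $v_1$ oscillates at least $2m$ times. ∎

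**Corollary 1.** *For $N\ge4M$, the least oscillation number of an algorithm that solves Q1 up to $N$ satisfies*
$$c_M\ln\frac N{4M}-2\ \le\ \min\operatorname{osc}(N)\ \le\ c_M\ln\frac{NM}2+3 .$$
*The upper bound is attained with $O(\log M+\log\log N)$ bits.*

*Proof.* Apply Theorem 2, and Theorem 1(a) with $p=\lceil\log_2(4M^2\ln(NM))\rceil$. Use $c_M\le M/2$ and $1/(1-t)\le1+2t$ for $0\le t\le1/2$. ∎

**Remark 2.** The bound $N$ serves only to tune $p$. A fixed $p$ gives one algorithm for all network sizes, with leading constant as close to $c_M$ as desired. We claim no improvement in convergence time.

## 5 Quantized Averaging with Small Memory

Fix an algorithm with $s$ states that solves Q1 up to $N$. We use only the inputs $0$ and $3$, and first reduce the algorithm to rules acting on pairs of nodes. This takes some care, because an isolated node may keep changing its state.

Write $\sigma\,I\,\tau$ if an isolated node can move from state $\sigma$ to state $\tau$ in one step. The powers of the relation $I$ are eventually periodic, so there is a $T\ge2$ with
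$$I^{t+T}=I^t\quad\text{for all }t\ge T-1. \tag{4}$$
Call a state $\kappa$ *resting* if $\kappa\,I^T\kappa$. Then
$$\sigma\,I^T\tau\quad\Longrightarrow\quad\sigma\,I^T\kappa\,I^T\tau\ \text{ for some resting }\kappa. \tag{5}$$
Indeed, $I^T=(I^T)^{s+2}$, and two of the $s+1$ intermediate states coincide. In particular, a node with input $y$ can reach a resting state $\iota_y$ in $T$ isolated steps.

A *block* consists of $2T$ steps without edges, except that step $T+1$ has one edge. A *rule* $(\sigma,\tau)\to(\sigma',\tau')$ consists of four resting states such that a block can take the sender and receiver from $(\sigma,\tau)$ to $(\sigma',\tau')$.

A *run* starts each node $v_j$ in $\iota_{y_j}$ and applies finitely many rules, one at a time, to pairs of nodes. Its *cost* is the total number of output changes made by these rules. Resting nodes outside the pair can return to their states at the end of a block. So every run is followed, at block boundaries, by an execution of positive probability.

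### 5.1 Properties of Runs

**Lemma 3.** *Every run on $n$ nodes, $2\le n\le N$, extends to a run whose final outputs all lie in $\{\lfloor q\rfloor,\lceil q\rceil\}$. If the algorithm solves Q2 up to $N$, these outputs can also be made equal.*

*Proof.* Realize the run, and then repeat forever a list of blocks containing every possible edge. This sequence is admissible. The node states and the position in the period form a finite Markov chain. Take a reachable recurrent class. The chain visits all its members infinitely often, so the outputs in this class are correct, and equal in the case of Q2.

Choose a finite execution of positive probability that enters the class, and a later block boundary $k^*$. Make the execution long enough that every node communicates both between the entry and $k^*$, and after $k^*$.

Between two consecutive communications, a node is isolated for $2tT-1$ steps for some $t\ge1$, and goes from some $\sigma$ to some $\tau$. By (4) and (5), there is a resting $\kappa$ with $\sigma\,I^{T-1}\kappa\,I^T\tau$. Replace this stretch by one that is in $\kappa$ at each of its block boundaries. Likewise, by (4), a node can be in its starting state at every boundary before its first communication.

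These replacements do not affect one another or any communication step. They turn the execution up to $k^*$ into a run. Its final configuration also arises if we replace only the stretches containing $k^*$, all of which begin after the entry. That configuration therefore belongs to the recurrent class. ∎

Let $R$ be the closure of $\{\iota_0,\iota_3\}$ under the rules. There are at most $s^4$ rules on $R$. Let $A$ be the matrix with one column $e_{\sigma'}+e_{\tau'}-e_\sigma-e_\tau$ for each of them, where the $e_\sigma$ are the unit vectors of $\mathbb R^R$. Let $g_r\in\{0,1,2\}$ be the cost of rule $r$. A run that applies each rule $r$ exactly $\mu_r$ times changes the state counts by $A\mu$ and costs $g^\top\mu$.

The next lemma is an approximate converse. It combines two standard devices: producing states by doubling (see [15]), and following a straight line between configurations, as for continuous Petri nets [16].

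**Lemma 4.** *(i) Each state of $R$ occurs at the end of a run on at most $2^{s-1}$ nodes.*

*(ii) There is a run on at most $B=2s^52^s$ nodes, called the reservoir, with the following property. Add any further nodes, and let $z\in\mathbb Z^R$ count their starting states. If a real vector $\mu\ge0$ satisfies $z+A\mu\ge0$, then some run on all these nodes costs at least $g^\top\mu-2s^4$.*

*Proof.* List $R$ so that each state is a starting state or is produced by a rule from earlier states. By induction the $i$th state needs at most $2^{i-1}$ nodes: produce the two earlier states in disjoint groups and apply the rule. This proves (i).

By (i), disjoint groups with at most $B$ nodes in total can place $2s^4+2$ nodes in every state of $R$. This is the reservoir.

For each rule $r$ and $1\le i\le\lfloor\mu_r\rfloor$, schedule the $i$th application of $r$ at time $i/\mu_r\in(0,1]$, breaking ties arbitrarily. Just before an application scheduled at time $t$, every rule $r'$ has been applied between $t\mu_{r'}-1$ and $t\mu_{r'}$ times. The entries of $A$ have absolute value at most $2$, and
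$$z+tA\mu=(1-t)z+t(z+A\mu)\ge0 .$$
So every state is held by at least $(2s^4+2)-2s^4=2$ nodes, and the application is possible. The total cost is at least $\sum_rg_r\lfloor\mu_r\rfloor\ge g^\top\mu-2s^4$. ∎

### 5.2 Lower Bounds on Oscillations

**Theorem 3.** *Consider an algorithm for anonymous nodes with $s$ states.*

*(a) If it solves Q1 up to $N$, then $\operatorname{osc}(N)\ge\lfloor(N-1)/2^{s+1}\rfloor$.*

*(b) If it solves Q2 up to $N$ and $N\ge400\,s^62^{5s/2}$, then $\operatorname{osc}(N)=\infty$.*

*Proof.* (a) Suppose a run has brought $v_1$ to a state $\sigma\in R$. By Lemma 4(i), a group of $h\le2^{s-1}$ unused nodes can bring one of its members, $v$, to $\sigma$. Add $2h$ unused nodes to the group. Give them input $3$ if the output of $\sigma$ is at most $1$, and input $0$ otherwise.

The enlarged group has average at least $2$ in the first case and at most $1$ in the second. By Lemma 3, its run has an extension that changes the output of $v$. Apply this extension with $v_1$ in the place of $v$. This makes $v_1$ oscillate and uses $3h\le2^{s+1}$ new nodes. We can repeat it $\lfloor(N-1)/2^{s+1}\rfloor$ times.

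(b) It suffices to find $\mu\ge0$ with $A\mu=0$ and $g^\top\mu>0$. Lemma 4(ii), applied with $z=0$ to large multiples of $\mu$, then gives runs of unbounded cost on at most $B\le N$ nodes.

Suppose there is no such $\mu$. We show that the largest cost is then at most linear in the number of nodes, whereas agreement makes it at least quadratic.

*Step 1: a linear upper bound.* Let a run on $n$ nodes change the state counts by $d$, so that $\|d\|_2\le2n$. The linear program
$$\max\{g^\top\mu: A\mu=d,\ \mu\ge0\}$$
is feasible, and it is bounded by our supposition. It therefore has an optimal basic solution, with at most $s$ nonzero entries.

The columns of $A$ are integer vectors of Euclidean norm at most $\sqrt8$. By Cramer's rule and Hadamard's inequality, each entry of this solution is at most $2n\,8^{s/2}$. Hence every run on $n$ nodes costs at most $Kn$, where $K=4s\,8^{s/2}$.

Put $m=\lfloor N/2\rfloor$. The hypothesis on $N$ gives
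$$m>192\,s^62^{5s/2}=24KB. \tag{6}$$

*Step 2: two nearly identical groups that disagree.* For $0\le j\le m$, let $G_j$ be the largest cost of a run on $m$ nodes of which $j$ have input $3$. It is finite by Step 1. By Lemma 3, we can choose a run of cost $G_j$ that ends with a common correct output.

This output is $0$ for $j=0$ and $3$ for $j=m$. So for some $j$ it is at most $1$ in run $j$ and at least $2$ in run $j+1$. Correctness gives $3j/m<2$ and $3(j+1)/m>1$. Thus both $j$ and $m-j-1$ exceed $m/3-1$.

Place the two runs side by side on $2m\le N$ nodes, and extend the result to agreement by Lemma 3. All nodes of at least one group must change their output. If $\mu$ counts the rules of this combined run, its cost $G=g^\top\mu$ satisfies
$$G\ge G_j+G_{j+1}+m. \tag{7}$$

*Step 3: halving the combined run.* The combined run has $2j+1$ inputs equal to $3$ and $2(m-j-1)+1$ inputs equal to $0$. Let $\bar z$ count its starting states, so that $\bar z+A\mu\ge0$.

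Put $\alpha=\frac12-\frac{3B}m$, which is positive by (6). For $t\in\{j,m-j-1\}$ we have $2t+1\ge m/2$, and so
$$\alpha(2t+1)\le t+\tfrac12-\tfrac32B\le t-B .$$

Each of the two groups has at least $j$ inputs equal to $3$ and at least $m-j-1$ equal to $0$. It can therefore supply the nodes of the reservoir, and the starting states of its remaining nodes satisfy $z\ge\alpha\bar z$. Then $z+A(\alpha\mu)\ge0$, and Lemma 4(ii) yields
$$G_j,\ G_{j+1}\ \ge\ \alpha G-2s^4 .$$

Substituting in (7) gives $6BG/m\ge m-4s^4\ge m/2$, that is, $G\ge m^2/(12B)$. Step 1 gives $G\le2Km$. Hence $m\le24KB$, contradicting (6). ∎

**Remark 3.** With $\log_2\log_2N-2$ bits we have $s\le\frac14\log_2N$. Part (a) then gives $\Omega(N^{3/4})$, and part (b) applies for all large $N$. Unlike Theorem 2, these bounds concern executions of positive probability and do not bound the expected count.

## 6 Comparison with Mass Splitting

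In Algorithm 2 of [1], each node starts with two pieces of value $y_j$. In every step it *balances* its pieces, redividing their total into as many integers that differ by at most one. It keeps and outputs a smallest piece, and forwards the others as tokens.

We also define a *truncated* version, in which a node starts with $4M+1$ pieces of value $5y_j$. Whenever it has $4M+1$ pieces, it forwards a largest one as a token. After receiving, it balances and then discards largest pieces until at most $4M+1$ remain. It outputs the integer nearest to one fifth of its smallest piece. Only the number and the total of the pieces are stored, so $O(M^2)$ states suffice.

**Proposition 1.** *Fix $M\ge3$. Algorithm 2 of [1] has $\operatorname{osc}(N)=\Theta(N)$. The truncated version solves Q1 for all network sizes and also has $\operatorname{osc}(N)=\Theta(N)$.*

*Proof.* In both algorithms, the sum of squares of all pieces is a nonincreasing integer, initially $O(n)$. The smallest piece of a node can rise only when unbalanced pieces are balanced, which strictly lowers this sum. Between rises it falls at most $5M$ times. This gives both upper bounds.

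For the lower bound on the algorithm of [1], give $v_1$ and $v_2$ input $0$, and form $\lfloor(N-2)/3\rfloor$ triples with inputs $3,3,0$. All pieces stay in $[0,3]$. For each triple, activate edges so that the following happens with positive probability.

1. Node $v_1$ passes all its tokens to $v_2$ and then receives the two tokens of value $3$. Its output becomes at least $2$.
2. It again passes all its tokens to $v_2$ and then receives the token of value $0$. Its output becomes at most $1$.

This gives two oscillations per triple.

In the truncated version, the number of tokens never increases and never reaches zero. By steering, it almost surely drops to one, and the last token visits every node infinitely often. Once the sum of squares is constant, balancing only permutes values. The token's value is then nondecreasing, and hence eventually equal to some constant $\beta$. After a further visit to each node, every piece is $\beta-1$ or $\beta$, and the outputs are constant.

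Fewer than $n$ pieces, with values in $[0,5M]$, have been discarded, and at least $4Mn$ remain. The mean of the remaining pieces is therefore within $5/4$ of $5q$. One fifth of any piece is within $9/20$ of $q$, so each output differs from $q$ by less than $1$. This proves Q1, and Theorem 3(a) gives the lower bound. ∎

## 7 Conclusions

On dynamic digraphs with unknown size and window length, and for a fixed input range with $M\ge3$, the linear worst-case oscillation count of [1] can be reduced to $c_M\ln N\pm O(1)$ and no further. For anonymous nodes this takes $\Theta(\log\log N)$ bits. The same order of memory is necessary and sufficient for agreement with any finite bound on oscillations.

Three questions remain open: the best leading constant under agreement, the expected number of oscillations with small memory, and the optimal count when the graph is known to be static.
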